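# Riemannian subspace methods can be exponentially slower than other first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Subspace methods take their steps in the span of the gradients collected so far. In a Euclidean space of high dimension this restriction costs nothing in the worst case. We show that it can be very costly on a manifold, when steps are taken with the exponential map and vectors are moved by parallel translation. For every large $r$ and every $d\ge r$, we construct a complete metric on $\mathbb R^d$ with curvature in $[-1,0]$. We consider geodesically convex problems with a minimizer within distance $r$ of a prescribed starting point. For strongly convex functions with condition number $\kappa=9r$, a simple first-order method reaches a fixed accuracy with $O(\sqrt\kappa\log^2\kappa)$ gradients. Every subspace method needs $\Omega(\kappa/\log\kappa)$ iterations in the worst case, even with unlimited memory and exact Hessians. For Lipschitz functions the two counts are $O(\log r)$ and $\Omega(r/\log r)$. On hyperbolic space, in contrast, we prove that subspace methods match every deterministic dimension-independent guarantee, up to a factor 14 in the condition number.

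**Keywords** Subspace method · Riemannian optimization · Geodesic convexity · Acceleration · Oracle complexity

## 1 Introduction

We consider the problem

$$
\min f(x)\quad \text{s.t.}\quad x\in\mathcal M, \tag{1.1}
$$

where $\mathcal M$ is a Riemannian manifold of large dimension $d$. Most algorithms for (1.1) combine the current gradient with earlier gradients and steps, transported to the current tangent space. Examples are the conjugate gradient and quasi-Newton methods [2,15] and the accelerated methods [3,16]. Wei and Yang [23] make this structure explicit. Following Euclidean subspace techniques [11,22], they solve the trust region subproblem of a limited-memory SR1 model on the span of the transported vectors.

In $\mathbb R^d$ such a restriction has a classical justification. When $d$ is large, every deterministic first-order method for the standard convex classes can be replaced by one that stays in the span of its gradients and has the same guarantee [7,18]. In particular, the optimal method of Nesterov [19] is a subspace method.

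On manifolds with curvature in $[-1,0]$, the general complexity bounds contain factors that grow with the distance $r$ to the solution [16,17,24]. Hamilton and Moitra [14], and Criscitiello and Boumal [9], showed that acceleration is impossible on large balls of strictly negative curvature. Their arguments rest on exponential volume growth, which allows the minimizer to be hidden from all algorithms alike. A Riemannian span assumption is used for one of the lower bounds in [10], and tight bounds for Lipschitz functions on hyperbolic space were recently obtained in [8]. Gutman and Ho-Nguyen [13] showed that a poor rule for selecting tangent subspaces can prevent convergence. To our knowledge, it has not been decided whether the *best* subspace method is as good as the best first-order method.

In this paper we show that it is not. For every large $r$ and every $d\ge r$, we construct a complete, simply connected $d$-dimensional manifold $\mathcal M_r$ with curvature in $[-1,0]$. On it, the following worst-case numbers of gradient evaluations hold for the function classes of Definition 2.1.

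| Class | Target error | Every subspace method | Algorithms 1 and 2 |
|---|---|---|---|
| $1$-strongly convex, $\kappa$-smooth, $\kappa=9r$ | $r^2/5$ | $\Omega(\kappa/\log\kappa)$ | $O(\sqrt\kappa\log^2\kappa)$ |
| convex, $1$-Lipschitz | $r/50$ | $\Omega(r/\log r)$ | $O(\log r)$ |

Thus acceleration is possible on $\mathcal M_r$, but no subspace method achieves it. The lower bounds are sharp up to logarithmic factors. They come from one explicit function, so they hold even if the method knows that function in advance. They also cover the Newton and trust region methods [1] with exact Hessians. On hyperbolic space, however, we prove that the Euclidean justification remains valid.

The lower bounds concern a prescribed starting point, and methods built from the exponential map, parallel translation and related intrinsic operations. They do not cover arbitrary retractions. The manifold depends on $r$ and is not compact; see Remark 4.1.

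The construction draws on several earlier ideas. Functions that reveal one coordinate per iteration go back to [18,19], and perturbed squared distances serve as hard functions in [9]. Our metric is modelled on warped products [5] and on Gromov's gluing of products with different flat factors [12].

Section 2 fixes the notation. Section 3 describes the subspace methods, the manifold and the two fast algorithms. The separation is proved in Sect. 4, and hyperbolic space is treated in Sect. 5.

## 2 Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Riemannian norm and $\mathbf{id}$ for the identity of a tangent space. The closed ball of radius $r$ about $x$ is $B_r(x)$. We put $g_k=\operatorname{grad}f(x_k)$ and $a_+=\max\{a,0\}$.

All manifolds below are Hadamard manifolds, that is, complete and simply connected with nonpositive sectional curvature. Their curvature is at least $-1$. The map $\mathrm{Exp}_x$ is then a diffeomorphism, with inverse $\mathrm{Log}_x$. We use the following standard facts [6,20]. Balls are convex, and the distance to a closed convex set is convex along geodesics. Moreover,

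$$
\|\mathrm{Log}_xy-\mathrm{Log}_xy'\|\le\operatorname{dist}(y,y'). \tag{2.1}
$$

The function $F=\frac12\operatorname{dist}(\cdot,y)^2$ is smooth, and

$$
\operatorname{grad}F(x)=-\mathrm{Log}_xy,\qquad \mathbf{id}\preceq\operatorname{Hess}F(x)\preceq(1+\operatorname{dist}(x,y))\,\mathbf{id}. \tag{2.2}
$$

**Definition 2.1** Fix $x_0\in\mathcal M$ and $r\ge1$, and let $D=B_{3r}(x_0)$. Let $f\in C^2(\mathcal M)$ have a critical point $x^*\in B_r(x_0)$.

1. We write $f\in\mathcal F(\kappa,r)$ if $\mathbf{id}\preceq\operatorname{Hess}f\preceq\kappa\,\mathbf{id}$ on $D$.
2. We write $f\in\mathcal L(r)$ if $\operatorname{Hess}f\succeq0$ and $\|\operatorname{grad}f\|\le1$ on $D$.

The *error* of a point $x$ is $f(x)-f(x^*)$.

**Definition 2.2** A *query* at $x$ returns $f(x)$ and $\operatorname{grad}f(x)$. A *first-order method* chooses its query points and its output in $D$, as deterministic functions of the earlier answers. It may use any knowledge of $\mathcal M$ and of the function class.

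**Definition 2.3** A *geodesic subspace* of $\mathcal M$ is a complete, connected, totally geodesic submanifold. Single points are allowed.

A geodesic subspace $\mathcal N$ equals $\mathrm{Exp}_x(T_x\mathcal N)$ for each $x\in\mathcal N$. Hence a nonempty intersection of geodesic subspaces is again one, and its tangent spaces are the intersections of the tangent spaces.

## 3 The subspace methods and the slice methods

### 3.1 Riemannian subspace methods

Let $\mathcal T$ be a vector transport, and put $s_i=\mathrm{Log}_{x_i}x_{i+1}$ and $y_i=\mathcal T_{x_i,x_{i+1}}^{-1}g_{i+1}-g_i$. With the exponential map as retraction, the method of [23] takes

$$
x_{k+1}=\mathrm{Exp}_{x_k}(s_k),\qquad s_k\in\operatorname{span}\big\{g_k,\ s_i^{(k)},\ y_i^{(k)}:\ (k-m)_+\le i<k\big\}. \tag{3.1}
$$

Here $m$ is the memory, and the superscript denotes transport to $x_k$. We study a much larger class, which extends the span assumption of [10].

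**Definition 3.1** Let $\mathcal G_k$ be the smallest geodesic subspace that contains $x_0,\dots,x_k$ and is tangent to $g_0,\dots,g_k$. A *subspace method* is any rule that chooses $x_{k+1}\in\mathcal G_k$ for every $k$.

Let $\widehat{\mathcal G}_k$ be the smallest such geodesic subspace whose tangent space at each $x_i$, $i\le k$, is also invariant under $\operatorname{Hess}f(x_i)$. A *subspace method with Hessians* chooses $x_{k+1}\in\widehat{\mathcal G}_k$.

In $\mathbb R^d$ we have $\mathcal G_k=x_0+\operatorname{span}\{g_0,\dots,g_k\}$. Since $\mathcal G_k\subset\widehat{\mathcal G}_k$, the second class contains the first.

**Lemma 3.1** *Let $\mathcal T$ be parallel translation along geodesics, or the differential of the exponential map. Then (3.1) is a subspace method for every memory $m$ and every choice of coefficients.*

*Proof* Let $\mathcal N=\mathcal G_k$ and $x,y\in\mathcal N$. Then $\mathrm{Log}_xy\in T_x\mathcal N$, and both transports map $T_x\mathcal N$ onto $T_y\mathcal N$. So the vectors $s_i,y_i$ with $i<k$, and all their transports, are tangent to $\mathcal N$. It follows that $s_k\in T_{x_k}\mathcal N$ and $x_{k+1}\in\mathcal N$. □

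The same argument applies to any method that forms its points from $x_0$ and the gradients by linear combinations, $\mathrm{Exp}$, $\mathrm{Log}$ and these transports. It may use any number of such operations between two gradients. Steps of the form $-(\operatorname{Hess}f(x_k)+\lambda\,\mathbf{id})^{-1}g_k$ are tangent to $\widehat{\mathcal G}_k$. For strongly convex $f$, these include the exact Newton, trust region and cubic regularization steps.

### 3.2 The manifold

We write points of $\mathbb R^d$ as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and use metrics of the form

$$
h(t,z)^2\,dt^2+|dz|^2. \tag{3.2}
$$

Their geodesics satisfy

$$
z''=h\,(t')^2\,\nabla_zh,\qquad t''=-(t')^2\,\partial_t\log h-2t'\langle\nabla_z\log h,z'\rangle. \tag{3.3}
$$

We call $S_t=\{t\}\times\mathbb R^{d-1}$ a *slice*, and write $e=h^{-1}\partial_t$ for its unit normal. We abbreviate $\partial/\partial z_j$ to $\partial_j$.

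**Lemma 3.2** *Let $h\ge1$ be smooth with $0\preceq\nabla_z^2h\preceq I$. Then (3.2) defines a Hadamard manifold with curvature in $[-1,0]$, whose distance is at least the Euclidean distance. Each slice is a geodesic subspace isometric to $\mathbb R^{d-1}$, and $e$ is parallel along it. Along a geodesic, either $t$ is constant or $t'$ never vanishes.*

*Proof* The metric dominates the Euclidean one, so it is complete and straight lines in a slice are minimizing. Hence the slices are flat and totally geodesic, and their unit normal is parallel. A geodesic that is tangent to a slice stays in it.

For $u,u'$ tangent to a slice, the Gauss and Codazzi equations show that the curvature tensor vanishes on $u\wedge u'$. The field $\partial_t=he$ is a Jacobi field along the lines in a slice. Therefore, for a unit vector $u$, the plane spanned by $u$ and $e$ has curvature $-\nabla_z^2h(u,u)/h$.

Every plane has an orthonormal basis $u,\ ce+u'$ with $u,u'$ tangent to the slice and $|c|\le1$. Its curvature is then $-c^2\nabla_z^2h(u,u)/h\in[-1,0]$. □

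In Sects. 3 and 4, the manifold is constructed for $r\ge r_0$ and $d\ge r$, where $r_0$ is a sufficiently large absolute constant. Set

$$
\delta=r^{-3},\qquad P=7\log r,\qquad \ell=4P+8,\qquad n=\lfloor (r-1)/\ell\rfloor,\qquad T=n\ell,
$$

and $c_j=(j-\frac12)\ell$. Let $\psi(s)=\sqrt{1+s^2}-1$, so that $|\psi'|\le1$ and $0<\psi''\le1$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, with $|\chi'|\le2$, equal to $1$ on $[-P,P]$ and to $0$ outside $[-P-1,P+1]$. Define

$$
h(t,z)=1+\sum_{j\in\mathbb Z}\chi(t-j\ell)\,\psi(|z|)+\sum_{j=1}^n\chi(t-c_j)\,\psi(z_j+\delta). \tag{3.4}
$$

We call the terms of the first sum *necks* and those of the second sum *lenses*. Their supports in $t$ are separated by gaps of length at least $2$, so Lemma 3.2 applies. The resulting manifold is $\mathcal M_r$, and the starting point is $x_0=(0,0)$.

Since $1\le h\le2+|z|$, the ball $B_s(x_0)$ has at most $2+s$ times the volume of a Euclidean ball of radius $s$. The exponential volume growth used in [9,14] is therefore absent.

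A neck lets through only those geodesics from its center that start almost along the axis $z=0$. The $j$-th lens is slightly off center, and it stops a geodesic that arrives with $z_j=z_j'=0$. Both facts follow from the next lemma.

Let $\Sigma$ be the plane with the metric $H^2dt^2+dz^2$, where $H=1+\chi(t)\psi(z)$. Along a unit speed geodesic of $\Sigma$ with $t'>0$, write $Ht'=\cos\alpha$ and $z'=\sin\alpha$, where $|\alpha|<\pi/2$.

**Lemma 3.3** *Suppose that at some point of such a geodesic we have $t\le0$, $z\ge0$, $\alpha\ge0$ and $z+\alpha\ge\delta$. Then $t<P$ on the whole geodesic.*

*Proof* By (3.3),

$$
\frac{d\alpha}{dt}=\chi(t)\psi'(z),\qquad \frac{dz}{dt}=H\tan\alpha.
$$

So $z$ and $\alpha$ are nondecreasing from the given point on. Assume that the geodesic crosses the whole interval $0\le t\le P$, on which $\chi=1$.

While $z\le1$, we have $\psi'(z)\ge z/2$, and hence $d(z+\alpha)/dt\ge(z+\alpha)/2$. Since $\delta\le z+\alpha<3$, this part of the interval has length at most $2\log(3/\delta)$. While $z>1$, we have $d\alpha/dt\ge1/2$, so the remaining part has length at most $\pi$. Thus $7\log r\le6\log r+2\log3+\pi$, which is false for large $r$. □

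### 3.3 The slice methods

The fast methods search over $t$ by bisection and solve Euclidean problems on the slices. Let $\delta_j=\delta$ for $j\le n$ and $\delta_j=0$ for $j>n$, and define

$$
Z=\Big\{z\in\mathbb R^{d-1}:\ \sum_j(|z_j|-\delta_j)_+^2\le r^2\Big\}.
$$

This is the $r$-neighborhood of a small box, so the Euclidean projection $\Pi_Z$ costs $O(d)$ operations. On $Z$ we have $|z|\le r+1$, and on the axis we have $h\le1+\delta$. It follows that

$$
B_r(x_0)\subset[-r,r]\times Z\subset D. \tag{3.5}
$$

On a slice we use the following accelerated method [4,21]. Let $p$ be convex with $\kappa$-Lipschitz gradient on $Z$, and let $\bar z$ minimize $p$ on $Z$. Start from $u_0=v_0\in Z$, put $\theta_i=2/(i+2)$, and set

$$
\begin{aligned}
v_{i+1}&=\Pi_Z\Big(v_i-\frac{1}{\kappa\theta_i}\nabla p\big((1-\theta_i)u_i+\theta_iv_i\big)\Big),\\
u_{i+1}&=(1-\theta_i)u_i+\theta_iv_{i+1}.
\end{aligned} \tag{3.6}
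$$

All gradients are evaluated in $Z$, and for $i\ge1$ it is known [21] that

$$
p(u_i)-p(\bar z)\le\frac{2\kappa|u_0-\bar z|^2}{(i+1)^2}. \tag{3.7}
$$

**Algorithm 1** Slice method for strongly convex functions

**Require:** $f\in\mathcal F(\kappa,r)$ on $\mathcal M_r$.
**Goal:** Find a point with error at most $\epsilon r^2$.
**Parameters:** $0<\epsilon\le1$, $I=\lceil\log_2(16\kappa/\epsilon)\rceil$, $J=\lceil\log_2(4r\sqrt{\kappa/\epsilon})\rceil$.

- Step 1: Set $[t_-,t_+]=[-r,r]$.
- Step 2: Set $t=(t_-+t_+)/2$ and $\hat z=0$.
- Step 3: Repeat $I$ times: replace $\hat z$ by the result of $\lceil4\sqrt\kappa\rceil$ steps of (3.6) for $p=f(t,\cdot)$, started at $\hat z$.
- Step 4: Query $(t,\hat z)$. If $\partial_tf(t,\hat z)>0$, set $t_+=t$; otherwise set $t_-=t$.
- Step 5: If Step 4 has been performed fewer than $J$ times, go to Step 2. Otherwise return the queried point with the least value of $f$.

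**Algorithm 2** Slice method for Lipschitz functions

**Require:** $f\in\mathcal L(r)$ on $\mathcal M_r$.
**Goal:** Find a point with error at most $\epsilon r$.
**Parameters:** $1/r\le\epsilon\le1$, $K=\lceil4/\epsilon^2\rceil$.

- Step 1: Set $j_\pm=\pm\lceil r/\ell\rceil$.
- Step 2: While $j_+-j_->1$, set $j=\lfloor(j_-+j_+)/2\rfloor$ and query $(j\ell,0)$. If $\partial_tf(j\ell,0)>0$, set $j_+=j$; otherwise set $j_-=j$.
- Step 3: Cover the interval $[j_-\ell-P,\ j_+\ell+P]\cap[-r,r]$ by a grid of $O(\ell/\epsilon)$ points with spacing at most $\epsilon/4$.
- Step 4: For each grid point $t$, start from $z=0$ and perform $K$ steps $z\leftarrow\Pi_Z\big(z-rK^{-1/2}\nabla_zf(t,z)\big)$.
- Step 5: Return the queried point with the least value of $f$.

Both algorithms store a fixed number of vectors and use $O(d)$ operations per query.

## 4 Convergence analysis

### 4.1 The lower bound for subspace methods

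Let $\bar h$ be the function (3.4) with $\psi(z_j+\delta)$ replaced by $\psi(z_j)$. Lemma 3.2 applies to $\bar h$ as well, and we mark the objects of this second metric with a bar. Since $|h-\bar h|\le\delta$, the norms and distances of the two metrics agree within a factor $1+\delta$.

Our hard function is the squared distance of the second metric, regarded as a function on $\mathcal M_r$:

$$
f(x)=\overline{\operatorname{dist}}(x,x^*)^2,\qquad x^*=(T,0). \tag{4.1}
$$

Each reflection $z_j\mapsto-z_j$ preserves $\bar h$ and fixes $x^*$. Hence $f$ is even in every $z_j$. Since $\bar h=1$ on the axis, we have $f(x_0)=T^2$. Put $F=f/2$.

**Lemma 4.1** *At every point with $0\le t\le T$,*

$$
|\partial_tF|\le T\bar h,\qquad |\partial_jF|\le|z_j|+T^2.
$$

*Proof* Let $(t(s),z(s))$, $0\le s\le1$, be the geodesic of the second metric from the given point to $x^*$. By (2.2), $\partial_tF=-\bar h^2t'(0)$ and $\partial_jF=-z_j'(0)$. The function $t(s)$ is monotone, so it stays in $[0,T]$.

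Fix $s<1$. The distance to the slice $S_{t(s)}$ is convex along the geodesic. It vanishes at $s$, where its right derivative is $\bar h|t'(s)|$, and it is at most $T$ at the endpoint. Therefore

$$
(1-s)\,\bar h\,|t'(s)|\le T.
$$

Taking $s=0$ gives the first bound. For the second, use $z_j(1)=0$, Eq. (3.3) and $|\partial_j\bar h|\le1$:

$$
|z_j(0)+z_j'(0)|=\Big|\int_0^1(1-s)z_j''\,ds\Big|\le\int_0^1(1-s)\,\bar h\,(t')^2\,ds\le T\int_0^1|t'|\,ds\le T^2.
$$

This proves the lemma. □

**Lemma 4.2** *The function (4.1) is smooth and satisfies $\operatorname{Hess}f\succeq\mathbf{id}$ on all of $\mathcal M_r$. Moreover, $f\in\mathcal F(9r,r)$ and $f/(9r)\in\mathcal L(r)$.*

*Proof* Let $v=(v_t,v_z)$, and let $\nu^2=\bar h^2v_t^2+|v_z|^2$ be its squared norm in the second metric. Denote the coordinate Hessian by $\mathrm D^2F$. By (3.3),

$$
\begin{aligned}
\operatorname{Hess}F(v,v)={}&\mathrm D^2F(v,v)+v_t^2\langle h\nabla_zh,\nabla_zF\rangle\\
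&-\partial_tF\,\big(v_t^2\,\partial_t\log h+2v_t\langle\nabla_z\log h,v_z\rangle\big).
\end{aligned} \tag{4.2}
$$

The same formula with $\bar h$ gives $\overline{\operatorname{Hess}}\,F$. The two Hessians agree outside the lenses.

Consider a point in the support of the $j$-th lens, so that $0<t<T$, and write $\chi=\chi(t-c_j)$. There $h$ and $\bar h$ depend only on $t$ and $z_j$. Both $|h-\bar h|$ and $|\partial_jh-\partial_j\bar h|$ are at most $\chi\delta$. Hence

$$
|h\,\partial_jh-\bar h\,\partial_j\bar h|\le2\chi\delta\bar h,\qquad |\partial_j\log(h/\bar h)|\le2\delta,
$$

and

$$
|\partial_t\log(h/\bar h)|=\frac{|\chi'|\,|\psi(z_j+\delta)-\psi(z_j)|}{h\bar h}\le2\delta.
$$

We also have $\chi|z_j|\le\bar h$, $\ \bar h^2v_t^2\le\nu^2$ and $2\bar h|v_t||v_z|\le\nu^2$. Inserting these bounds and Lemma 4.1 into (4.2) gives

$$
\big|\operatorname{Hess}F(v,v)-\overline{\operatorname{Hess}}\,F(v,v)\big|\le\big(2\delta(1+T^2)+2\delta T+2\delta T\big)\nu^2\le\frac2r\,\nu^2.
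$$

By (2.2) for the second metric, it follows that everywhere

$$
2\Big(1-\frac2r\Big)\nu^2\le\operatorname{Hess}f(v,v)\le2\Big(1+\overline{\operatorname{dist}}(x,x^*)+\frac2r\Big)\nu^2.
$$

The left side is at least $\|v\|^2$ for large $r$.

Next, $\operatorname{dist}(x_0,x^*)\le(1+\delta)T\le r$. On $D$ we therefore have $\overline{\operatorname{dist}}(x,x^*)\le4r(1+\delta)$. For large $r$ this gives $\operatorname{Hess}f\preceq9r\,\mathbf{id}$ and $\|\operatorname{grad}f\|\le8r(1+\delta)^2\le9r$ on $D$. □

We now construct the geodesic subspaces that confine the iterates. For $1\le k\le n$, let $\Sigma_k$ be the $(t,z_k)$-plane with the metric

$$
\big(1+\chi(t-c_k)\psi(z_k+\delta)\big)^2dt^2+dz_k^2.
$$

It is a translate of $\Sigma$, and it is flat for $t\le a_k:=c_k-P-1$. Let $\gamma_k$ be the complete geodesic of $\Sigma_k$ that coincides with the line $z_k=0$ for $t\le a_k$. By Lemma 3.3, $t<c_k+P$ on $\gamma_k$. Define $\mathcal N_0=\{x_0\}$ and

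$$
\mathcal N_k=\{(t,z):\ (t,z_k)\in\gamma_k,\ \ z_j=0\text{ for }j>k\},\qquad 1\le k\le n.
$$

**Lemma 4.3** *Each $\mathcal N_k$ is a geodesic subspace of $\mathcal M_r$ on which $t\le k\ell$. For $k<n$ we have $\mathcal N_k\subset\mathcal N_{k+1}$. Moreover, at every $x\in\mathcal N_k$ the space $T_x\mathcal N_{k+1}$ contains $\operatorname{grad}f(x)$ and is invariant under $\operatorname{Hess}f(x)$.*

*Proof* Let $k\ge1$. The curve $\gamma_k$ is a closed embedded line. So $\mathcal N_k\cong\gamma_k\times\mathbb R^{k-1}$ is a closed connected submanifold, and hence it is complete. On it, $t<c_k+P<k\ell$. We check that it is totally geodesic in two open sets that cover it.

In the set $t<a_k$, the function $h$ is even in each $z_j$ with $j\ge k$. Reversing the signs of all these coordinates is an isometry of this set. Its fixed points are exactly the points of $\mathcal N_k$ in the set, and they form a totally geodesic submanifold.

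In the set $|t-c_k|<P+3$, only the $k$-th lens is present. The metric there is that of the Riemannian product $\Sigma_k\times\mathbb R^{d-2}$, and $\mathcal N_k$ is the product of a geodesic with a linear subspace. This proves the first assertion.

For $0\le k<n$, put

$$
W_k=\{(t,z):\ t<a_{k+1},\ \ z_j=0\text{ for }j>k\}.
$$

This is an open subset of $\mathcal N_{k+1}$. It contains $\mathcal N_k$ because $k\ell<a_{k+1}$. Since $f$ is even in each $z_j$, we have $\partial_jf=0$ on $W_k$ for all $j>k$. The metric is diagonal, so $\operatorname{grad}f$ is tangent to $W_k$ along $W_k$. As $W_k$ is totally geodesic, $\operatorname{Hess}f(x)[v]=\nabla_v\operatorname{grad}f$ is tangent to $W_k$ whenever $v$ is. □

**Theorem 4.1** *Let $r\ge r_0$ and $d\ge r$. Apply any subspace method, with or without Hessians, to the function (4.1) on $\mathcal M_r$, starting at $x_0$. Its points may lie anywhere in $\mathcal M_r$. Then, for $0\le k\le n$,*

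$$
f(x_k)-f(x^*)\ge\Big(1-\frac kn\Big)^2\big(f(x_0)-f(x^*)\big),\qquad \operatorname{dist}(x_k,x^*)\ge\Big(1-\frac kn\Big)T.
$$

*In particular, let $k\le r/(60\log r)$. Then the error of $x_k$ is at least $9r^2/40$ for $f\in\mathcal F(9r,r)$, and at least $r/40$ for $f/(9r)\in\mathcal L(r)$.*

*Proof* Suppose that $x_0,\dots,x_k\in\mathcal N_k$ and $k<n$. By Lemma 4.3, $\mathcal N_{k+1}$ has all the properties required of $\widehat{\mathcal G}_k$ in Definition 3.1. Hence $x_{k+1}\in\widehat{\mathcal G}_k\subset\mathcal N_{k+1}$. By induction, $x_k\in\mathcal N_k$ for all $k\le n$.

The $t$-coordinate of $x_k$ is therefore at most $k\ell$. So its distance to $x^*$ is at least $T-k\ell$ in both metrics, which gives the two inequalities. Multiplying $f$ by a positive constant does not affect the argument. Finally, for large $r$ we have $n/2\ge r/(60\log r)$ and $T^2/4\ge9r^2/40$. □

The proof makes no assumption on how $x_{k+1}$ is selected within $\widehat{\mathcal G}_k$. Random choices and exact minimization over that subspace are included.

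We next show that the bounds are nearly attained. For $\mathcal L(r)$, the subgradient method projected onto $B_r(x_0)$ is a subspace method, and it reaches error $\epsilon r$ in $O(r/\epsilon^2)$ steps [24]. For $\mathcal F(\kappa,r)$, two-dimensional subspaces suffice.

**Proposition 4.1** *Let $\mathcal M$ be any Hadamard manifold with curvature at least $-1$, and let $f\in\mathcal F(\kappa,r)$. Put $x_{k+1}=\mathrm{Exp}_{x_k}(s_k)$, where $s_k$ minimizes*

$$
q(s)=\langle g_k,s\rangle+\frac\kappa2\|s\|^2
$$

*over all $s\in\operatorname{span}\{g_k,\mathrm{Log}_{x_k}x_0\}$ with $\mathrm{Exp}_{x_k}(s)\in B_r(x_0)$. Then each step multiplies the error by at most $1-\lambda$, where $\lambda=1/\max\{\kappa,1+3r\}$.*

*Proof* Let $u=\mathrm{Log}_{x_k}x^*$ and $w=\mathrm{Log}_{x_k}x_0$, and let $v$ be the orthogonal projection of $u$ onto the span. Then $\|v\|\le\|u\|\le2r$. By (2.1),

$$
2\langle v,w\rangle=2\langle u,w\rangle\ge\|u\|^2+\|w\|^2-r^2.
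$$

Together with (2.2), this gives

$$
\begin{aligned}
\operatorname{dist}(\mathrm{Exp}_{x_k}(\lambda v),x_0)^2&\le\|w\|^2-2\lambda\langle v,w\rangle+(1+3r)\lambda^2\|v\|^2\\
&\le(1-\lambda)\|w\|^2+\lambda r^2\le r^2.
\end{aligned}
$$

So $\lambda v$ is feasible. Smoothness and strong convexity now yield

$$
f(x_{k+1})-f(x_k)\le q(\lambda v)\le\lambda\big(\langle g_k,u\rangle+\tfrac12\|u\|^2\big)\le-\lambda\big(f(x_k)-f(x^*)\big),
$$

as claimed. □

### 4.2 Complexity of the slice methods

In this subsection $f$ is an arbitrary member of the class under consideration, and $x^*=(t^*,z^*)$. By Lemma 3.2, $|t^*|\le r$ and $|z^*|\le r$. Since $h(\cdot,z^*)\le r+2$, we have

$$
\operatorname{dist}\big((t,z^*),x^*\big)\le2r\,|t-t^*|. \tag{4.3}
$$

**Lemma 4.4** *The set $\mathbb R\times Z$ is geodesically convex in $\mathcal M_r$.*

*Proof* By (3.3) and (3.4), along a geodesic we have $z_j''\ge0$ where $z_j>\delta_j$, and $z_j''\le0$ where $z_j<-\delta_j$. So the nonnegative continuous function $(|z_j|-\delta_j)_+$ is convex on each interval where it is positive. It is therefore convex. The Euclidean norm of a vector of nonnegative convex functions is convex as well. □

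**Theorem 4.2** *Let $r\ge r_0$, $d\ge r$, $\kappa\ge1$ and $0<\epsilon\le1$. For every $f\in\mathcal F(\kappa,r)$ on $\mathcal M_r$, Algorithm 1 returns a point with error at most $\epsilon r^2$. The number of queries is*

$$
J\big(I\lceil4\sqrt\kappa\rceil+1\big)=O\Big(\sqrt\kappa\,\log\frac{2\kappa}\epsilon\,\log\frac{\kappa r}\epsilon\Big),
$$

*independently of $d$.*

*Proof* All queries lie in $D$ by (3.5). Consider one pass through Steps 2–4. The slice is flat and totally geodesic, so $f(t,\cdot)$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient on $Z$. Let $\bar z$ be its minimizer on $Z$, and put $\bar x=(t,\bar z)$ and $\hat x=(t,\hat z)$.

By (3.7) and strong convexity, each repetition in Step 3 at least halves $|\hat z-\bar z|$. Hence

$$
|\hat z-\bar z|\le2r\cdot2^{-I}\le\sigma:=\frac{\epsilon r}{8\kappa}.
$$

Since $\|\operatorname{grad}f\|\le4\kappa r$ on $D$, we get $f(\hat x)-f(\bar x)\le\epsilon r^2/2$. It remains to show that $\bar x$ has error at most $\epsilon r^2/2$ in some pass.

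Suppose first that $t^*$ is never removed from $[t_-,t_+]$. In the last pass we have $|t-t^*|\le2r\cdot2^{-J}$. By (4.3),

$$
f(\bar x)-f(x^*)\le f(t,z^*)-f(x^*)\le8\kappa r^4\,4^{-J}\le\epsilon r^2/2.
$$

Otherwise, consider the pass in which $t^*$ is removed. Put $a(x)=\langle\operatorname{grad}f(x),e\rangle$ and write $\mathrm{Log}_{\bar x}x^*=\beta e+w$, with $w$ tangent to the slice. By Lemma 3.2, $\beta$ has the sign of $t^*-t$. The test in Step 4 therefore implies $a(\hat x)\beta\ge0$.

By Lemma 4.4, the geodesic from $\bar x$ to $x^*$ stays in $\mathbb R\times Z$. The optimality of $\bar z$ then gives $\langle\nabla_zf(\bar x),w\rangle\ge0$. Since $e$ is parallel along the slice, $|a(\hat x)-a(\bar x)|\le\kappa\sigma$. Convexity and $|\beta|\le4r$ now yield

$$
f(\bar x)-f(x^*)\le-a(\bar x)\beta\le\big(a(\hat x)-a(\bar x)\big)\beta\le4\kappa r\sigma=\epsilon r^2/2.
$$

The proof is complete. □

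**Theorem 4.3** *Let $r\ge r_0$, $d\ge r$ and $1/r\le\epsilon\le1$. For every $f\in\mathcal L(r)$ on $\mathcal M_r$, Algorithm 2 returns a point with error at most $\epsilon r$. It uses $O(\epsilon^{-3}\log r)$ queries, independently of $d$.*

*Proof* Step 2 uses $O(\log r)$ queries and Step 4 uses $O(K\ell/\epsilon)$. All of them lie in $[-r,r]\times Z$. After Step 1 we have

$$
j_-\ell-P<t^*<j_+\ell+P. \tag{4.4}
$$

Suppose that (4.4) first fails after a query at $x=(j\ell,0)$. The two cases are symmetric, so assume that $\partial_tf(x)\ge0$ and $t^*\ge j\ell+P$. The geodesic from $x$ to $x^*$ starts in a direction $e\cos\alpha+u\sin\alpha$, where $u$ is a unit vector of the slice and $0\le\alpha<\pi/2$.

In the $j$-th neck the metric is invariant under orthogonal maps of $z$. So the plane $\{(t,su)\}$ is totally geodesic there, and it carries the metric of $\Sigma$, translated by $j\ell$. The geodesic reaches $t=j\ell+P$, and thus Lemma 3.3 forces $\alpha<\delta$. By convexity,

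$$
f(x)-f(x^*)\le-\langle\operatorname{grad}f(x),\mathrm{Log}_xx^*\rangle\le4r\sin\alpha\le4r\delta\le\epsilon r.
$$

So the queried point $x$ is already accurate enough.

If (4.4) never fails, some grid point $t$ satisfies $|t-t^*|\le\epsilon/4$. By (4.3), the point $(t,z^*)$ has error at most $\epsilon r/2$. Let $\eta=r/\sqrt K$. On this slice, each step $z\mapsto z^+$ of Step 4 satisfies

$$
|z^+-z^*|^2\le|z-z^*|^2-2\eta\big(f(t,z)-f(t,z^*)\big)+\eta^2.
$$

Summing over the $K$ steps shows that some queried point has $f(t,z)-f(t,z^*)\le r/\sqrt K\le\epsilon r/2$. □

Theorem 4.1, Theorem 4.2 with $\kappa=9r$ and $\epsilon=1/5$, and Theorem 4.3 with $\epsilon=1/50$ give the table in Sect. 1.

**Remark 4.1** By a partition of unity, a neighborhood of $D$ embeds isometrically in a compact Riemannian manifold. The separation carries over to that manifold for subspace methods that use only geodesic segments contained in $D$.

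Some restriction on the retraction is necessary. With the coordinate retraction $x\mapsto x+v$, a single exact line search from $x_0$ minimizes the function (4.1). Thus replacing the exponential map by another retraction can reduce the number of iterations by an unbounded factor.

## 5 The hyperbolic space

We now show that no such separation occurs on the hyperbolic spaces $\mathbb H^d$ of curvature $-1$. The Euclidean proof [7,18] extends a function to extra dimensions by composing it with a projection. On $\mathbb H^d$ this composition need not be convex, and we must correct it. We begin with a gradient bound, related to estimates in [9,10].

**Lemma 5.1** *Let $d\ge2$, $r\ge1$, and let $f\in\mathcal F(\kappa,r)$ on $\mathbb H^d$. Then $\|\operatorname{grad}f\|\le4\kappa$ on $D$, and $3r\le4\kappa$.*

*Proof* For $x\in D$, choose a totally geodesic plane through $x_0$ and $x$ that is tangent to $\operatorname{grad}f(x)$. Its intersection with $D$ contains a circle through $x$ of radius $\operatorname{arcosh}(3/2)<1$. This circle has length $\pi\sqrt5$ and encloses area $\pi$.

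By the Gauss–Bonnet theorem, parallel translation around the circle reverses $\operatorname{grad}f(x)$. Hence $2\|\operatorname{grad}f(x)\|\le\pi\sqrt5\,\kappa\le8\kappa$. Finally, $D$ contains a point at distance at least $3r$ from $x^*$. By strong convexity, the gradient there has norm at least $3r$. □

Let $\mathbb H^d$ be a geodesic subspace of $\mathbb H^{d'}$ containing $x_0$. Let $\pi$ be the nearest point projection onto it, and let $\rho$ be the distance to it.

**Lemma 5.2** *Let $d\ge2$ and $r\ge1$, and put $\tilde f=f\circ\pi+\varphi(\rho)$.*

1. *If $f\in\mathcal L(r)$ and $\varphi(\rho)=\log\cosh\rho$, then $\tilde f\in\mathcal L(r)$ on $\mathbb H^{d'}$.*
2. *If $f\in\mathcal F(\kappa,r)$ and $\varphi(\rho)=4\kappa\log\cosh\rho+\rho^2/2$, then $\tilde f\in\mathcal F(14\kappa,r)$ on $\mathbb H^{d'}$.*

*In both cases $x^*$ is a critical point of $\tilde f$, and $\tilde f(x^*)=f(x^*)$.*

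*Proof* The function $\varphi(\rho)$ is smooth and vanishes to second order on $\mathbb H^d$, which gives the last assertion. On the ball of radius $3r$ about $x_0$ in $\mathbb H^{d'}$, we have $\rho\le3r$, and $\pi$ maps this ball into $D$. By continuity it suffices to consider $\rho>0$.

The metric of $\mathbb H^{d'}$ is

$$
\cosh^2\!\rho\;ds^2_{\mathbb H^d}+d\rho^2+\sinh^2\!\rho\;ds^2_{\mathbb S^{d'-d-1}}.
$$

Decompose a tangent vector accordingly as $v=X+a\,\partial_\rho+Y$. Let $X_0=\mathrm D\pi[X]$, so that $\|X_0\|=\|X\|/\cosh\rho$. The warped product formulas [5] give

$$
\begin{aligned}
\operatorname{Hess}(f\circ\pi)(v,v)&=\operatorname{Hess}f(X_0,X_0)-2a\tanh\rho\,\langle\operatorname{grad}f,X_0\rangle,\\
\operatorname{Hess}(\log\cosh\rho)(v,v)&=\frac{a^2}{\cosh^2\rho}+\tanh^2\!\rho\,\|X\|^2+\|Y\|^2,\\
\operatorname{Hess}(\rho^2/2)(v,v)&=a^2+\rho\tanh\rho\,\|X\|^2+\rho\coth\rho\,\|Y\|^2.
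\end{aligned} \tag{5.1}
$$

Suppose that $\|\operatorname{grad}f\|\le G$ on $D$. The mixed term in the first line is then bounded in absolute value by

$$
2G\,\frac{|a|}{\cosh\rho}\,\tanh\rho\,\|X\|\le G\Big(\frac{a^2}{\cosh^2\rho}+\tanh^2\!\rho\,\|X\|^2\Big).
$$

Therefore

$$
0\le\operatorname{Hess}(f\circ\pi+G\log\cosh\rho)(v,v)-\operatorname{Hess}f(X_0,X_0)\le2G\|v\|^2. \tag{5.2}
$$

In case 1, take $G=1$. Then $\tilde f$ is convex on the ball by (5.2), and

$$
\|\operatorname{grad}\tilde f\|^2\le\cosh^{-2}\rho+\tanh^2\rho=1.
$$

In case 2, take $G=4\kappa$, as Lemma 5.1 allows. Since $\cosh^{-2}\rho+\rho\tanh\rho\ge1$ and $\rho\coth\rho\ge1$, (5.1) and (5.2) give $\operatorname{Hess}\tilde f\succeq\mathbf{id}$. They also give the upper bound $\kappa+8\kappa+1+3r$, which is at most $14\kappa$ by Lemma 5.1. □

**Theorem 5.1** *Let $d\ge2$ and $r\ge1$. Suppose that a first-order method on $\mathbb H^{d+N+1}$ guarantees error at most $E$ with $N$ queries on the class $\mathcal L(r)$, respectively $\mathcal F(14\kappa,r)$. Then some first-order subspace method on $\mathbb H^d$ guarantees error at most $E$ with $N$ queries on the class $\mathcal L(r)$, respectively $\mathcal F(\kappa,r)$.*

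*Proof* Let $d'=d+N+1$. Identify each hyperbolic space with a Euclidean space by the spatial coordinates of the hyperboloid model, with $x_0=0$. The geodesic subspaces through $0$ are then the linear subspaces, and the balls about $0$ are Euclidean balls.

A linear isometry $U:\mathbb R^d\to\mathbb R^{d'}$ embeds $\mathbb H^d$ as a geodesic subspace. Let $\tilde f_U$ be the corresponding extension from Lemma 5.2. Write $y=Ua+b$ with $b\perp U\mathbb R^d$. Then $\sinh\rho=|b|$, and $y$ projects to the point $x=a/\cosh\rho$ of $\mathbb H^d$. In these coordinates,

$$
\begin{aligned}
\tilde f_U(y)&=f(x)+\varphi(\rho),\\
\operatorname{grad}\tilde f_U(y)&=\frac{U\operatorname{grad}f(x)}{\cosh\rho}+\varphi'(\rho)\Big(\sinh\rho\;Ux+\cosh\rho\;\frac b{|b|}\Big),
\end{aligned} \tag{5.3}
$$

where the last term is zero if $b=0$.

We simulate the given method and construct $U$ along the way. Let $V_0=\{0\}$, and suppose that $U$ has been defined on a subspace $V_k$. When the method asks for the point $y_k$, write $y_k=Ua_k+b_k$ with $a_k\in V_k$ and $b_k\perp UV_k$. Query $f$ at

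$$
x_k=\frac{a_k}{\sqrt{1+|b_k|^2}}\in V_k\cap D,
$$

and put $V_{k+1}=V_k+\operatorname{span}\{g_k\}$. Extend $U$ isometrically to $V_{k+1}$, mapping the new orthogonal direction, if there is one, orthogonally to $y_0,\dots,y_k$. The right sides of (5.3), with $x=x_k$ and $b=b_k$, involve only $U|_{V_{k+1}}$. Return them as the answer.

From the output $y_N$, define $x_N$ in the same way. Then extend $U$ to $\mathbb R^d$, mapping $V_N^\perp$ orthogonally to $y_0,\dots,y_N$. All these extensions are possible because $d'=d+N+1$.

For every $k$, the space $UV_k^\perp$ is orthogonal to $y_k$, and hence $b_k\perp U\mathbb R^d$. So the answers given are exactly those of $\tilde f_U$. By Lemma 5.2 and $\varphi\ge0$,

$$
f(x_N)-f(x^*)\le\tilde f_U(y_N)-\tilde f_U(Ux^*)\le E.
$$

Finally, $x_{k+1}\in V_{k+1}=\mathcal G_k$ for all $k$, so the simulation is a subspace method. □

Consequently, a lower bound for subspace methods on hyperbolic space holds for all deterministic first-order methods, after adding dimensions and, in the strongly convex case, multiplying $\kappa$ by 14. The results of Sect. 4 hold in every dimension $d\ge r$. They show that this principle fails for Hadamard manifolds of bounded variable curvature.
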